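\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,fancybox}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Dp}{\mathcal{D}_+}
\newcommand{\Q}{\mathcal{Q}}

\title{Stochastic Optimization of Areas Under Precision-Recall Curves\\ with Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average precision (AP) is the standard estimator of the area under the precision-recall curve. For $n$ examples of which $n_+$ are positive, Qi et al.\ (2021) found an $\epsilon$-stationary point of a smooth AP surrogate with $O(n_+\epsilon^{-5})$ loss evaluations. Variance reduction has since lowered this to $O(n_+\sqrt n\,\epsilon^{-2})$ at high accuracy. Both bounds hide powers of $1/u_0$, where $u_0$ bounds the denominators of the objective from below and may be of order $1/n$. We use rejection sampling to construct unbiased estimators of the gradient and of gradient differences. Under the original assumptions, the resulting method needs $O(\sqrt{nn_+}\,u_0^{-1}\epsilon^{-2})$ loss evaluations for small $\epsilon$. We prove that this is optimal in $n$, $n_+$, $u_0$ and $\epsilon$ among all randomized algorithms. For the sigmoid surrogate with Lipschitz and smooth scores, we show that the optimal number of model evaluations is, up to logarithmic factors,
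$\min\{\sqrt n\,\epsilon^{-2}+n\epsilon^{-1},\ (n/n_+)\,\epsilon^{-3}\}$.
\end{abstract}

\section{Introduction}
When positive examples are rare, as in screening for a disease or for active compounds, a classifier is often judged by the area under its precision-recall curve (AUPRC). The usual estimator of this area is the average precision (AP). It contains one ratio for each positive example, and every ratio involves the whole dataset. Mini-batch gradients of its smooth surrogates are therefore biased.

Qi et al.~\cite{qi} gave the first convergence guarantee for this problem. Their algorithm SOAP tracks every numerator and denominator by a moving average. After $T$ iterations its mean squared gradient norm is $O((n_+/T)^{2/5})$, where $n_+$ of the $n$ examples are positive. Later methods track these quantities more accurately and converge faster (Table~\ref{tab}).

Two difficulties remain. First, tracking one quantity per positive example costs a factor $n_+$. Second, the known analyses treat the ratio as a generic smooth function, whose smoothness constant is at least $u_0^{-2}$ when the denominators may be as small as $u_0$. On imbalanced data $u_0$ is far from constant. It is $O(n_+/n)$ as soon as the model can give one positive example a surrogate precision of $1/2$, and the assumptions of~\cite{qi} only ensure $u_0=\Omega(1/n)$.

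\medskip\noindent
\shadowbox{\begin{minipage}{0.95\linewidth}\it
How many evaluations are necessary and sufficient to find a stationary point of the AP objective, once the size and the imbalance of the dataset are accounted for?
\end{minipage}}
\medskip

In this paper, we answer this question at high accuracy for general losses, and in all three regimes of dataset size for the sigmoid surrogate. The method rests on a property of rejection sampling. Suppose that an example is accepted with probability proportional to its loss against a given positive example. Then the accepted label is an unbiased estimate of the precision. The number of trials gives an independent unbiased estimate of the \emph{reciprocal} of the denominator. An exact identity turns these two estimates into an estimate of the difference of two gradients, so variance reduction applies without any tracking. We complement the method with lower bounds for arbitrary randomized algorithms.

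\begin{table}[t]
\centering
\caption{Queries needed to find an $\epsilon$-stationary point. Here $\pi=n_+/n$, and $O_*$ hides powers of $1/u_0$. The entries for this paper hide no power of $n$, $\pi$ or $u_0$. Corollary~\ref{cor} gives the exact ranges.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Result & Queries & Complexity\\
\midrule
SOAP~\cite{qi} & pair & $O_*(n_+\epsilon^{-5})$\\
Momentum~\cite{moap,sox} & pair & $O_*(n_+\epsilon^{-4})$\\
Extrapolation~\cite{he} & pair & $O_*(\epsilon^{-3.5})$\\
MSVR~\cite{msvr,msvr26} & pair & $O_*(n_+\epsilon^{-3})$ and $O_*(n_+\sqrt n\,\epsilon^{-2})$\\
\midrule
This paper, any loss & pair & $O(u_0^{-5/2}\epsilon^{-3})$\\
This paper, any loss, small $\epsilon$ & pair & $\Theta(\sqrt{nn_+}\,u_0^{-1}\epsilon^{-2})$\\
This paper, score loss, small $\epsilon$ & score & $\widetilde\Theta(\sqrt n\,\pi^{-1}\epsilon^{-2})$\\
This paper, sigmoid loss, Assumption~\ref{a2} & score & $\widetilde\Theta(\min\{\sqrt n\,\epsilon^{-2}+n\epsilon^{-1},\ \pi^{-1}\epsilon^{-3}\})$\\
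\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\noindent{\bf AUPRC and Coupled Compositional Optimization.}
Momentum improves the complexity of SOAP to $O(n_+\epsilon^{-4})$~\cite{moap,sox}. The closest earlier results are those of Jiang et al.~\cite{msvr}, whose MSVR methods attain $O(n_+\epsilon^{-3})$ and $O(n_+\sqrt n\,\epsilon^{-2})$. The 2026 extension~\cite{msvr26} reaches $O(\epsilon^{-3})$ and $O(\sqrt{nn_+}\,\epsilon^{-2})$ when the outer function has a linear gradient, which excludes AP. With $B_1\le n_+$ positive examples and an inner batch of size $B_2$, finite-sum MSVR takes $O(n_+\sqrt n/(B_1\sqrt{B_2}\,\epsilon^2))$ iterations. Even at $B_1+B_2$ model evaluations per iteration, this gives at best $\sqrt{nn_+}\,\epsilon^{-2}$ model evaluations. Our leading term is smaller by $\sqrt{n_+}$ under either way of counting, before any gain in $u_0$. These earlier methods also cover outer functions other than ratios, which ours does not.

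\medskip\noindent{\bf Debiasing and Rejection Sampling.}
The bias of nested expectations can be reduced by extrapolation~\cite{he} or by multilevel Monte Carlo. Hu et al.~\cite{hu} combine the latter with variance reduction and bring sufficiently regular problems to the rates of unbiased methods. We therefore do not claim the exponent in $\epsilon^{-3}$ at fixed $u_0$ as new. Estimation from the number of trials is classical~\cite{haldane}. It has been used for ranks~\cite{warp} and for normalizing constants~\cite{race}. Asi et al.~\cite{asi} use rejection sampling near an anchor point to obtain softmax gradients in convex optimization, and our anchored sampler follows that idea. Our parameter updates are those of STORM~\cite{storm} and PAGE~\cite{page}.

\medskip\noindent{\bf Lower Bounds.}
Our construction uses a chain of links that must be discovered in order~\cite{carmon}, with noise confined to the current link~\cite{arjevani}. Spreading a link weakly over all components is the idea behind the recent tight finite-sum bound of Peng et al.~\cite{peng}. Placing a link in one unknown component appears in~\cite{ball}. These theorems do not apply directly, because AP losses must be nonnegative and bounded on all of $\R^d$. We build a periodic chain that meets this requirement and combines the two ways of hiding a link.

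\section{The Proposed Method}
{\bf Notations.} The examples are indexed by $[n]$. The set $\Dp$ contains the $n_+$ positive indices, $n_-=n-n_+$, and $\pi=n_+/n$ is the imbalance ratio. Let $I_j=1$ for $j\in\Dp$ and $I_j=0$ otherwise. We write $\E_i$ and $\E_j$ for uniform averages over $i\in\Dp$ and $j\in[n]$. A function is $L$-smooth if its gradient is $L$-Lipschitz. From here on, $O$, $\Omega$ and $\Theta$ hide only absolute constants.

\subsection{Background on the AP objective}
Let $\ell_{ij}(\w)\ge0$, $\w\in\R^d$, be a surrogate for the event that example $j$ is ranked at least as high as the positive example $i$. The objective of~\cite{qi} is
\begin{equation}
P(\w)=-\E_i\,\rho_i(\w),\qquad \rho_i(\w)=\frac{\E_j I_j\ell_{ij}(\w)}{b_i(\w)},\qquad b_i(\w)=\E_j\ell_{ij}(\w).
\end{equation}
A random point $\hat\w$ is \emph{$\epsilon$-stationary} if $\E\|\nabla P(\hat\w)\|^2\le\epsilon^2$.

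We call $\ell$ a \emph{score loss} if $\ell_{ij}(\w)=\phi(h_j(\w)-h_i(\w))$, where $h_j(\w)$ is the model's score for example $j$ and $\phi$ is a known nondecreasing differentiable function. In this case we put $C=\phi(0)$. The three choices in~\cite{qi} are the squared hinge $\max(\kappa+s,0)^2$, the logistic loss $\ln(1+e^s)$ and the sigmoid $1/(1+e^{-s})$.

We consider two measures of cost. A \emph{pair query} returns one $\ell_{ij}(\w)$ with its gradient. A \emph{score query} returns one $h_j(\w)$ with its gradient, so two score queries answer a pair query. Let
\[
R=nn_+\ \text{ for pair queries},\qquad R=n\ \text{ for score queries}.
\]
Then $R$ queries at $\w$ determine every $\ell_{ij}(\w)$ and $\nabla P(\w)$.

\begin{ass}\label{a1}
(a) $P(\w_1)-\inf P\le\Delta$, where $0<\Delta\le1$. (b) Every $\ell_{ij}$ is $L$-smooth on $\R^d$, $0\le\ell_{ij}\le M$, and $\ell_{ii}\ge C>0$.
\end{ass}
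This is the assumption of~\cite{qi} without its Lipschitz and variance conditions. Requiring $\Delta\le1$ loses nothing, since $-1\le P\le0$. Throughout, $0<u_0\le\bar u$ are numbers such that
\begin{equation}\label{eq:u}
b_i(\w)\ge u_0\quad\text{and}\quad \E_i\frac1{b_i(\w)}\le\frac1{\bar u}\qquad\text{for all } i\in\Dp,\ \w\in\R^d.
\end{equation}
We obtain sharper results under the following optional condition.
\begin{ass}\label{a2}
Every $\ell_{ij}$ is positive, and $\ln\ell_{ij}$ is $\sqrt\Lambda$-Lipschitz and $\Lambda$-smooth.
\end{ass}
The sigmoid and logistic losses satisfy $|(\ln\phi)'|\le1$ and $|(\ln\phi)''|\le1$. For them, $C_h$-Lipschitz and $L_h$-smooth scores give Assumption~\ref{a2} with $\Lambda=4C_h^2+2L_h$.

\subsection{Rejection Sampling for AP (RSAP)}
The subroutine RS in Algorithm~\ref{alg:rs} uses positive numbers $m_{ij}\ge\ell_{ij}(\w)$. It returns independent variables $Z$ and $J$ with $\E Z=1/b_i(\w)$ and $\E I_J=\rho_i(\w)$. From it we build an estimator $G(\w)$ of $\nabla P(\w)$ and an estimator $D(\w,\w')$ of $\nabla P(\w')-\nabla P(\w)$. Each call uses fresh randomness. It draws $i$ from a distribution $p$ on $\Dp$ and returns $G_i/(n_+p_i)$ or $D_i/(n_+p_i)$, defined in one of two ways.

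\medskip\noindent{\bf Version A (Assumption~\ref{a1}).} Independently draw $(Z,J)=\mathrm{RS}(i,\w)$, $(Z',J')=\mathrm{RS}(i,\w')$ and uniform $j,k\in[n]$. With $\ell_j=\ell_{ij}(\w)$ and $\ell'_j=\ell_{ij}(\w')$, set
\begin{align}
G_i&=Z(I_J-I_j)\nabla\ell_j,\\
D_i&=Z'(I_J-I_j)(\nabla\ell'_j-\nabla\ell_j)-ZZ'(\ell'_k-\ell_k)\big[(I_{J'}-I_k)\nabla\ell'_j+(I_J-I_j)\nabla\ell_j\big].\label{eq:DA}
\end{align}

\noindent{\bf Version B (Assumptions~\ref{a1} and~\ref{a2}).} Let $\psi_j=\ln\ell_{ij}$ and $Y_{jk}=(I_k-I_j)\nabla\psi_j$. Set $G_i=Y_{jk}(\w)$, where $j,k$ are the indices accepted by two calls of $\mathrm{RS}(i,\w)$. For $D_i$, draw $s$ uniformly from $[0,1]$ and put $\w^s=(1-s)\w+s\w'$. Let $j,k,l$ be the indices accepted by three calls of $\mathrm{RS}(i,\w^s)$, and set
\begin{equation}\label{eq:DB}
D_i=Y_{jk}(\w')-Y_{jk}(\w)+\big\langle(\nabla\psi_j+\nabla\psi_k-2\nabla\psi_l)(\w^s),\,\w'-\w\big\rangle\big[(1-s)Y_{jk}(\w)+sY_{jk}(\w')\big].
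\end{equation}
Sampling at a random point of the segment is a device from policy gradient methods~\cite{hapg}.

\medskip
There are two options for $m$ and $p$. {\bf Option I} makes no full pass over the data. It takes $m_{ij}=M$ and uniform $p$. {\bf Option II} makes a full pass at an anchor $\bar\w$ and is used within distance $r$ of it:
\begin{equation}\label{eq:anchor}
\begin{array}{llll}
\text{Version A:}& r=\sqrt{u_0/(2L)},& m_{ij}=2\ell_{ij}(\bar\w)+u_0/2,& p_i\propto1/b_i(\bar\w);\\[2pt]
\text{Version B:}& r=1/\sqrt\Lambda,& m_{ij}=e\,\ell_{ij}(\bar\w),& p\text{ uniform}.
\end{array}
\end{equation}
Algorithm~\ref{alg:main} gives the complete method.

\begin{algorithm}[t]
\caption{RSAP}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\w_1$, $\alpha>0$, $\gamma\in(0,1]$, $T$
\STATE Option I: let $\bv_1$ be the mean of $\lceil1/\gamma\rceil$ draws of $G(\w_1)$.\\ Option II: set $\bar\w=\w_1$ and $\bv_1=\nabla P(\w_1)$.
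\FOR{$t=1,\dots,T$}
\STATE $\w_{t+1}=\w_t-\alpha\bv_t$
\STATE Option I: $\bv_{t+1}=(1-\gamma)(\bv_t+D(\w_t,\w_{t+1}))+\gamma G(\w_{t+1})$.
\STATE Option II: toss a coin that shows heads with probability $\gamma$. On heads, or if $\|\w_{t+1}-\bar\w\|>r$, \emph{refresh} by setting $\bar\w=\w_{t+1}$ and $\bv_{t+1}=\nabla P(\w_{t+1})$. Otherwise set $\bv_{t+1}=\bv_t+D(\w_t,\w_{t+1})$.
\ENDFOR
\STATE {\bf Return} $\w_t$ with $t$ uniform on $[T]$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\mathrm{RS}(i,\w)$}\label{alg:rs}
\begin{algorithmic}[1]
\STATE Let $m_i=\E_jm_{ij}$.
\REPEAT
\STATE Draw $J\in[n]$ with probability $m_{iJ}/(nm_i)$. Accept it with probability $\ell_{iJ}(\w)/m_{iJ}$.
\UNTIL{$J$ is accepted}
\STATE {\bf Return} $Z=(\text{number of trials})/m_i$ and $J$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
We first record two properties of the losses. Part (a) is the standard self-bounding property of nonnegative smooth functions. All proofs are in the appendix.

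\begin{lem}\label{l1}
Suppose Assumption~\ref{a1} holds. (a) We have $\|\nabla\ell_{ij}\|^2\le2L\ell_{ij}$, and $\sqrt{\ell_{ij}}$ and $\sqrt{b_i}$ are $\sqrt{L/2}$-Lipschitz. (b) Condition~\eqref{eq:u} holds with $u_0=\bar u=C/n$. For a score loss it holds with $u_0=C/n$ and $\bar u=\pi C/(1+\ln n_+)$.
\end{lem}

The next lemma is the main step of the upper bounds.

\begin{lem}\label{l2}
Under the assumptions of the chosen version, define $S$ and $\sigma$ as follows.
\[
\begin{array}{l|cc|c}
&\multicolumn{2}{c|}{\text{\rm Option I}}&\text{\rm Option II}\\\hline
\text{\rm Version A}&S=12L/\sqrt{u_0\bar u}&\sigma^2=4L/\bar u&S=48L/\bar u\\
\text{\rm Version B}&S=5\Lambda&\sigma^2=\Lambda&S=5\Lambda
\end{array}
\]
Then $P$ is $S$-smooth on $\R^d$. For all $\w,\w'$ (within distance $r$ of $\bar\w$ in Option II),
\[
\E D(\w,\w')=\nabla P(\w')-\nabla P(\w),\qquad\E\|D(\w,\w')\|^2\le S^2\|\w'-\w\|^2.
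\]
In Option I, also $\E G(\w)=\nabla P(\w)$ and $\E\|G(\w)\|^2\le\sigma^2$. The expected number of queries per call is $O(M/\bar u)$ in Option I and $O(1)$ in Option II.
\end{lem}

\noindent{\bf Remark:} The factor $ZZ'$ in~\eqref{eq:DA} has size $b_i^{-2}$. It multiplies a loss difference and a gradient, and by self-bounding each of these has root mean square proportional to $\sqrt{b_i}$. This is why $S$ contains only one inverse power of the denominator.

\begin{lem}\label{l3}
Let $\alpha=\sqrt\gamma/(3S)$, and put $\sigma=0$ in Option II. Then
\[
\sum_{t=1}^T\E\|\nabla P(\w_t)\|^2+\frac12\sum_{t=1}^T\E\|\bv_t\|^2\le\frac{2\Delta}\alpha+\sigma^2+\gamma\sigma^2T.
\]
\end{lem}

These lemmas give two convergence theorems. Each holds for Version A under Assumption~\ref{a1}, and for Version B under Assumptions~\ref{a1} and~\ref{a2}. In both, $\alpha=\sqrt\gamma/(3S)$.

\begin{thm}\label{t1}
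RSAP with Option I and $\gamma=T^{-2/3}$ satisfies
\[
\E\Big[\frac1T\sum_{t=1}^T\|\nabla P(\w_t)\|^2\Big]\le\frac{6S\Delta+2\sigma^2}{T^{2/3}}.
\]
For $\epsilon\le\sigma$ and suitable $\gamma,T$, it finds an $\epsilon$-stationary point with
$O\big(\frac M{\bar u}\big(\frac{S\sigma\Delta}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\big)\big)$ expected queries.
\end{thm}

\begin{thm}\label{t2}
RSAP with Option II satisfies
\[
\E\Big[\frac1T\sum_{t=1}^T\|\nabla P(\w_t)\|^2\Big]\le\frac{6S\Delta}{\sqrt\gamma\,T}.
\]
For every $\epsilon>0$ and suitable $\gamma,T$, the expected number of queries to find an $\epsilon$-stationary point is
\[
O\Big(R+\frac{R\Delta}\epsilon\sqrt{\frac L{u_0}}+\frac{\sqrt R\,L\Delta}{\bar u\,\epsilon^2}\Big)\ \text{ in Version A},\qquad
O\Big(R+\frac{R\Delta\sqrt\Lambda}\epsilon+\frac{\sqrt R\,\Lambda\Delta}{\epsilon^2}\Big)\ \text{ in Version B}.
\]
\end{thm}

\noindent{\bf Remark:} If $u_0$ is treated as a constant, as in~\cite{qi}, Theorem~\ref{t1} replaces the rate $(n_+/T)^{2/5}$ by $T^{-2/5}$ at constant expected cost per iteration. For Version B with a score loss, neither theorem involves $u_0$. Theorem~\ref{t1} then depends on the dataset only through $(1+\ln n_+)/\pi$, and the count of score queries in Theorem~\ref{t2} does not depend on the imbalance.

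\section{Lower Bounds and Optimality}
Fix $n$, $n_+$ and a class of instances of arbitrary dimension. Consider the randomized algorithms that return an $\epsilon$-stationary point on every instance of the class. They know the labels and the constants of the class. They may choose indices and points adaptively, and may return a point they never queried. Let $\Q$ be the infimum of their worst-case expected numbers of queries.

\begin{thm}\label{t3}
There is an absolute constant $c>0$ such that the following holds whenever $\pi\le1/2$ and $C\le M$. Consider these settings.
\begin{itemize}
\item[(a)] Pair queries, and all losses that satisfy Assumption~\ref{a1} and $b_i\ge u_0$, where $C/n\le u_0\le\pi M$. Put $u=u_0$.
\item[(b)] Score queries, with $\phi$ the squared hinge, logistic or sigmoid loss, and all scores for which Assumption~\ref{a1} holds. Put $u=\pi C$.
\item[(c)] Score queries, with $\phi$ the sigmoid, and all scores for which Assumptions~\ref{a1}(a) and~\ref{a2} hold.
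\end{itemize}
In (a) and (b), if $\epsilon\le c\Delta\sqrt{L/u}$, then
\[
\Q\ge c\Delta\min\Big\{\frac{\sqrt R\,L}{u\,\epsilon^2},\ \frac{L^{3/2}}{u^{3/2}\epsilon^3}\Big\}.
\]
In (c), if $\epsilon\le c\Delta\sqrt\Lambda/\ln(1/\pi)$, then $\Q\ge c\,\mathcal M/\ln^5(1/\pi)$, where
\[
\mathcal M=\Delta\min\Big\{\frac{\sqrt n\,\Lambda}{\epsilon^2}+\frac{n\sqrt\Lambda}\epsilon,\ \frac{\Lambda^{3/2}}{\pi\epsilon^3}\Big\}.
\]
\end{thm}

The restriction $u_0\le\pi M$ is natural because $\rho_i\le\pi M/u_0$. Without it, no surrogate precision could approach one. Together with Theorems~\ref{t1} and~\ref{t2}, we obtain the following.

\begin{cor}\label{cor}
In the settings and accuracy ranges of Theorem~\ref{t3}:
\begin{itemize}
\item[(a)] If $\epsilon^2\le L/(u_0nn_+)$, then $\Q=\Theta\big(\sqrt{nn_+}\,L\Delta/(u_0\epsilon^2)\big)$. For larger $\epsilon$, the upper and lower bounds differ by a factor $O(M/u_0)$.
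\item[(b)] If $\epsilon\le\sqrt{L/C}/n_+$, then $\Q$ equals $\sqrt n\,L\Delta/(\pi C\epsilon^2)$ up to a factor $O(1+\ln n_+)$.
\item[(c)] $\Q=\Omega(\mathcal M/\ln^5(1/\pi))$ and $\Q=O((1+\ln n_+)\mathcal M)$.
\end{itemize}
\end{cor}

\noindent{\bf Remark:} With $u_0=C/n$, the class in (a) is defined by Assumption~\ref{a1} alone, and the condition for tightness reads $n_+\le L/(C\epsilon^2)$. Part (c) has three regimes. For $\Lambda=\Delta=1$, and up to logarithms, the cost is $\sqrt n\,\epsilon^{-2}$ when $n\le\epsilon^{-2}$, it is $n\epsilon^{-1}$ when $n_+\le\epsilon^{-2}\le n$, and it is $\pi^{-1}\epsilon^{-3}$ when $n_+\ge\epsilon^{-2}$.

\section{Conclusions and Outlook}
Rejection sampling gives unbiased estimates of AP gradients and of their differences. The resulting method is optimal at high accuracy under the assumptions of SOAP. For the sigmoid surrogate it is optimal up to logarithms for every dataset size and imbalance ratio $\pi\le1/2$.

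The results have three limitations. For general losses and for the squared hinge, a gap remains at moderate accuracy. We count only queries, while Option II also stores $O(R)$ scalars and may use $O(nn_+)$ scalar operations per refresh and $O(n)$ per iteration. Finally, the sampler is sequential with a random running time, and we report no experiments. Closing the gap and testing a batched implementation are natural next steps.

\appendix
\section{Analysis of RSAP}

\subsection{Proof of Theorem~\ref{t1}}
By Lemma~\ref{l3},
\[
\frac1T\sum_{t=1}^T\E\|\nabla P(\w_t)\|^2\le\frac{6S\Delta}{\sqrt\gamma\,T}+\frac{\sigma^2}T+\gamma\sigma^2.
\]
Taking $\gamma=T^{-2/3}$ proves the first claim. For the second, take $\gamma=\epsilon^2/(3\sigma^2)$ and $T=\lceil18S\Delta/(\sqrt\gamma\,\epsilon^2)+3\sigma^2/\epsilon^2\rceil$. Each of the three terms is then at most $\epsilon^2/3$. There are $2T+\lceil1/\gamma\rceil$ estimator calls, and by Lemma~\ref{l2} each has conditional expected cost $O(M/\bar u)$.\qed

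\subsection{Proof of Theorem~\ref{t2}}
Lemma~\ref{l3} with $\sigma=0$ gives the stated rate, and also $\sum_t\E\|\bv_t\|^2\le4\Delta/\alpha$.

Call a refresh \emph{forced} if it occurs when the coin shows tails. Let $X_t$ indicate a forced refresh in iteration $t$. Let $d_t$ and $d'_t$ be the distances of $\w_t$ and $\w_{t+1}$ from the anchor held at the start of iteration $t$. On heads, $d_{t+1}=X_t=0$. On tails, $d_{t+1}^2+r^2X_t\le(d'_t)^2$. Write $\E_t$ for expectation given the history at the start of iteration $t$. By Young's inequality,
\[
\E_t[d_{t+1}^2+r^2X_t]\le(1-\gamma)\big[(1+\gamma)d_t^2+(1+1/\gamma)\alpha^2\|\bv_t\|^2\big]\le d_t^2+\frac{\alpha^2}\gamma\|\bv_t\|^2.
\]
Since $d_1=0$, summing gives
\begin{equation}\label{eq:forced}
\E\sum_tX_t\le\frac{4\alpha\Delta}{\gamma r^2}=\frac{4\Delta}{3Sr^2\sqrt\gamma}.
\end{equation}
Choose $\gamma=\min\{1,\max\{1/R,\ \epsilon^2/(Sr)^2\}\}$ and $T=\lceil6S\Delta/(\sqrt\gamma\,\epsilon^2)\rceil$. The output is then $\epsilon$-stationary. If $\gamma=1$, no refresh is forced. Otherwise $\sqrt\gamma\ge\epsilon/(Sr)$, and~\eqref{eq:forced} is at most $4\Delta/(3r\epsilon)$. Moreover,
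\[
T\le1+\frac{6\sqrt R\,S\Delta}{\epsilon^2},\qquad\gamma T\le1+\frac{6S\Delta}{\sqrt R\,\epsilon^2}+\frac{6\Delta}{r\epsilon}.
\]
The expected cost is therefore at most
\[
R\Big(1+\gamma T+\E\sum_tX_t\Big)+O(T)=O\Big(R+\frac{R\Delta}{r\epsilon}+\frac{\sqrt R\,S\Delta}{\epsilon^2}\Big).
\]
Substituting $r$ and $S$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{l1}}
(a) Let $f\ge0$ be $L$-smooth. Then $0\le f(\w-\nabla f(\w)/L)\le f(\w)-\|\nabla f(\w)\|^2/(2L)$, so
\begin{equation}\label{eq:self}
\|\nabla f\|^2\le2Lf.
\end{equation}
With $\eta=\|\w'-\w\|$, it follows that
\[
f(\w')\le f(\w)+\sqrt{2Lf(\w)}\,\eta+L\eta^2/2=\big(\sqrt{f(\w)}+\sqrt{L/2}\,\eta\big)^2.
\]
Apply this to $f=\ell_{ij}$ and $f=b_i$.

(b) The term $j=i$ gives $b_i\ge C/n$. For a score loss, fix $\w$ and sort the positive examples by decreasing score. If $i$ is the $k$-th, at least $k$ indices $j$ have $\ell_{ij}\ge\phi(0)$. Hence $b_i\ge kC/n$, and $\E_i[1/b_i]\le\frac n{Cn_+}\sum_{k\le n_+}\frac1k\le\frac{1+\ln n_+}{\pi C}$. Finally, $u_0\le\bar u$ because $1+\ln n_+\le n_+$.\qed

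\subsection{Proof of Lemma~\ref{l2}}
Put $\eta=\|\w'-\w\|$. In Steps 1--3 we fix $i$, drop it from $b_i$ and $\rho_i$, and assume that $m_{ij}$ dominates $\ell_{ij}$ at the points used. Primes denote values at $\w'$, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

\medskip\noindent{\bf Step 1: the sampler.} One trial accepts $j$ with probability $\ell_j/(nm_i)$. So RS stops at trial $\tau$ with output $j$ with probability $(1-b/m_i)^{\tau-1}\ell_j/(nm_i)$. This expression factorizes. Hence $Z$ and $J$ are independent, the number of trials is geometric with mean $m_i/b$, and
\[
\E Z=\frac1b,\qquad\E Z^2\le\frac2{b^2},\qquad\Pr(J=j)=\nu_j(\w):=\frac{\ell_j}{nb},\qquad\E I_J=\rho.
\]

\noindent{\bf Step 2: Version A.} Let $g=-\nabla\rho(\w)$, so that $bg=\E_j(\rho-I_j)\nabla\ell_j$. By independence, $\E G_i=g$. By Lemma~\ref{l1}(a), $\E_j\|\nabla\ell_j\|^2\le2Lb$, and hence $\E\|G_i\|^2\le4L/b$.

For $D_i$, note that $\E[\ell'_k-\ell_k]=b'-b$ and $\E[(\rho'-I_k)(\ell'_k-\ell_k)]=-b(\rho'-\rho)$. The variables $Z,J,Z',J',j,k$ are mutually independent, so
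\begin{align*}
b'\,\E D_i&=\E_j(\rho-I_j)(\nabla\ell'_j-\nabla\ell_j)+(\rho'-\rho)\E_j\nabla\ell'_j-(b'-b)g\\
&=b'g'-bg-(b'-b)g=b'(g'-g).
\end{align*}
The first term of~\eqref{eq:DA} has $L^2$ norm at most $\sqrt2L\eta/b'$. Lemma~\ref{l1}(a) gives $|\ell'_k-\ell_k|\le\sqrt{L/2}\,\eta(\sqrt{\ell_k}+\sqrt{\ell'_k})$. It also bounds the norm of the square bracket in~\eqref{eq:DA} by $\sqrt{2L}(\sqrt{\ell_j}+\sqrt{\ell'_j})$. By independence, the second term has $L^2$ norm at most
\[
\frac2{bb'}\,L\eta\,(\sqrt b+\sqrt{b'})^2\le4L\eta\Big(\frac1b+\frac1{b'}\Big).
\]
Therefore
\begin{equation}\label{eq:Di}
\|D_i\|_{L^2}\le6L\eta\Big(\frac1b+\frac1{b'}\Big).
\end{equation}

\noindent{\bf Step 3: Version B.} We have $\nabla\nu_j=\nu_j(\nabla\psi_j-\sum_l\nu_l\nabla\psi_l)$ and $\rho=\sum_j\nu_jI_j$. Thus $-\nabla\rho=\sum_{j,k}\nu_j\nu_kY_{jk}=\E G_i$. Also $\|G_i\|\le\sqrt\Lambda$. Define
\[
\Phi(s)=\sum_{j,k}\nu_j(\w^s)\nu_k(\w^s)\big[(1-s)Y_{jk}(\w)+sY_{jk}(\w')\big].
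\]
Differentiating and comparing with~\eqref{eq:DB} gives $\frac{d}{ds}\Phi(s)=\E[D_i\mid s]$. Hence $\E D_i=\Phi(1)-\Phi(0)=-\nabla\rho(\w')+\nabla\rho(\w)$. Assumption~\ref{a2} gives $\|D_i\|\le\Lambda\eta+4\sqrt\Lambda\,\eta\cdot\sqrt\Lambda=5\Lambda\eta$.

\medskip\noindent{\bf Step 4: Option I.} The weight $1/(n_+p_i)$ makes the estimators unbiased for any positive $p$. For uniform $p$, the bounds for Version B follow directly from Step 3. For Version A, average the bounds of Step 2 over $i$, using $\E_ib_i^{-1}\le1/\bar u$ and $\E_ib_i^{-2}\le1/(u_0\bar u)$. A call of RS takes $\E_i[M/b_i]\le M/\bar u$ trials in expectation, and $M/\bar u\ge1$.

For arbitrary $\w,\w'$ we also have $\|\nabla P(\w')-\nabla P(\w)\|\le\E_i\|D_i\|_{L^2}$. This is at most $12L\eta/\bar u$ in Version A and $5\Lambda\eta$ in Version B. So $P$ is $S$-smooth for each value of $S$ in the table.

\medskip\noindent{\bf Step 5: Option II.} Let $\bar b_i=b_i(\bar\w)$ and $\|\w-\bar\w\|\le r$. In Version A, $\sqrt{L/2}\,r=\sqrt{u_0}/2$, so Lemma~\ref{l1}(a) gives
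\[
\ell_{ij}(\w)\le\big(\sqrt{\ell_{ij}(\bar\w)}+\sqrt{u_0}/2\big)^2\le m_{ij},\qquad b_i(\w)\ge\bar b_i/4.
\]
Since $m_i\le5\bar b_i/2$, RS takes at most $10$ trials in expectation. By~\eqref{eq:Di} and~\eqref{eq:anchor},
\[
\E\|D\|^2\le\sum_{i\in\Dp}\frac{(48L\eta)^2}{n_+^2p_i\bar b_i^2}=(48L\eta)^2\Big(\E_i\frac1{\bar b_i}\Big)^2\le S^2\eta^2.
\]
In Version B, $\ell_{ij}(\w)/\ell_{ij}(\bar\w)\in[1/e,e]$ throughout the ball, which contains $\w^s$. So $m_{ij}$ dominates the loss, RS takes at most $e^2$ trials in expectation, and Step 3 applies.\qed

\subsection{Proof of Lemma~\ref{l3}}
We follow the standard argument of~\cite{storm,page}. Let $\be_t=\bv_t-\nabla P(\w_t)$. In Option I,
\[
\be_{t+1}=(1-\gamma)\be_t+(1-\gamma)(D-\E_tD)+\gamma(G-\E_tG),
\]
and the two noise terms are conditionally independent. In Option II, $\be_{t+1}=0$ after a refresh, which has probability at least $\gamma$. Otherwise $\w_t$ and $\w_{t+1}$ both lie within $r$ of the anchor, and $\be_{t+1}=\be_t+D-\E_tD$. In both options Lemma~\ref{l2} yields
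\[
\E_t\|\be_{t+1}\|^2\le(1-\gamma)\|\be_t\|^2+S^2\alpha^2\|\bv_t\|^2+\gamma^2\sigma^2.
\]
All second moments are finite by induction. Since $\E\|\be_1\|^2\le\gamma\sigma^2$ and $S^2\alpha^2=\gamma/9$, summing gives
\begin{equation}\label{eq:err}
\sum_{t=1}^T\E\|\be_t\|^2\le\sigma^2+\frac19\sum_{t=1}^T\E\|\bv_t\|^2+\gamma\sigma^2T.
\end{equation}
Smoothness and $S\alpha\le1/3$ give
\[
P(\w_{t+1})\le P(\w_t)-\frac\alpha2\Big(\|\nabla P(\w_t)\|^2+\frac23\|\bv_t\|^2-\|\be_t\|^2\Big).
\]
Sum over $t$, take expectations, and use~\eqref{eq:err} together with $\frac23-\frac19\ge\frac12$.\qed

\section{Analysis of the Lower Bounds}
We use the following lemma, which is proved in Section~\ref{sec:hard}.

\begin{lem}\label{l4}
There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. Let $N,K,H\ge1$ be integers, and put $q=2+\lceil\ln K\rceil$ and $Q=c_1HNK/q^2$. Consider a randomized algorithm that makes at most $Q$ queries, each returning the value and gradient of one of $NK$ functions. Then there are a dimension and $C^\infty$ functions $f_{jk}=B+g_{jk}$, $j\in[N]$, $k\in[K]$, with mean $F$, such that:
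\begin{itemize}
\item[(i)] $|F|\le2H/\sqrt N$, $|B-F|\le3$ and $\|\nabla^2B\|\le C_1q^2$.
\item[(ii)] $0\le g_{jk}\le3K$, $\|\nabla g_{jk}\|\le C_1q(1+g_{jk})$ and $\|\nabla^2g_{jk}\|\le C_1q^2(1+g_{jk})$.
\item[(iii)] If $K=1$, then $|f_{j1}-F|\le2$, $\|\nabla f_{j1}-\nabla F\|\le C_1$, $\|\nabla^2f_{j1}\|\le C_1$ and $\sum_j(f_{j1}-F)^2\le2$.
\item[(iv)] With probability at least $1/2$, the output $\hat\x$ satisfies $\|\nabla F(\hat\x)\|\ge1/(10\sqrt N)$.
\end{itemize}
\end{lem}

\subsection{Proof of Theorem~\ref{t3}}
{\bf Step 1: embedding into AP.} In setting (c), put $u=\pi C$ as in (b). Let $\lambda>0$ and $0<\beta\le\beta_0:=1/(1500C_1)$. Write $NK=n_1n_2$ with $n_1\le n_+$ and $n_2\le n_-$. We will take $n_1=1$ for score queries, and $K>1$ only for score queries. Set
\[
H=\big\lfloor\Delta\sqrt N/(8\beta)\big\rfloor,
\]
and suppose that $H\ge1$. Then $\beta|F|\le\Delta/4$ and $\beta|B|\le1/2$. If $K=1$, also $\beta|f_{j1}|\le1/2$.

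Relabel the functions of Lemma~\ref{l4} as $f^{ab}$, $a\in[n_1]$, $b\in[n_2]$. Form $n_1$ groups of $\lfloor n_+/n_1\rfloor$ positive examples and $n_2$ groups of $\lfloor n_-/n_2\rfloor$ negative examples. For a positive $i$ in group $a$ and a negative $j$ in group $b$, define
\[
\ell_{ij}(\w)=u\big(1+\beta f^{ab}(\w/\lambda)\big).
\]
For the remaining positive--negative pairs put $\ell_{ij}=u$. All these losses are at least $u/2$, and they are at most $3u/2\le M$ if $K=1$. For positive $j$, take constant losses in $[0,M]$ with $\ell_{ii}\ge C$ and $\sum_{j\in\Dp}\ell_{ij}=nu$. In setting (a) this is possible because $C\le nu\le n_+M$. In particular $b_i\ge u$.

For score queries, give every positive example the score $0$, so that these constants equal $C$. The loss of a negative $j$ does not depend on $i$, because $n_1=1$. We will have $K\le1/\pi$, so this loss is at most $u(3/2+3\beta K)<C$. Each of the three functions $\phi$ has a smooth inverse on $(0,C)$. The score $h_j=\phi^{-1}(\ell_{ij})$ therefore realizes the loss. In every setting, a query to the AP instance can be answered with at most one query to the functions $f^{ab}$.

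\medskip\noindent{\bf Step 2: gap and gradient.} Let $\bar f_a=\frac1{n_2}\sum_bf^{ab}$, and let $\E_a$ average over $a\in[n_1]$. Then
\[
P(\w)=\text{const}+\theta_1\E_a\Psi\big(\beta\bar f_a(\w/\lambda)\big),\qquad\Psi(s)=-\frac1{2-\pi+\theta_2s},
\]
where $\theta_1=n_1\lfloor n_+/n_1\rfloor/n_+\in[\frac12,1]$ and $\theta_2=n_2\lfloor n_-/n_2\rfloor/n\in[\frac14,1]$. For $|s|\le1/2$ we have $\frac1{25}\le\Psi'\le1$ and $|\Psi''|\le2$.

Put $\delta_a=\bar f_a-F$. Then $\E_a\delta_a=0$, $\E_a\delta_a^2\le2/N$ and $\|\nabla\delta_a\|\le C_1$. This follows from (iii) if $K=1$, and from $\delta_a=0$ if $n_1=1$. Since $H\ge1$ gives $\beta/\sqrt N\le\Delta/8$,
\[
\sup P-\inf P\le2\beta\big(\sup|F|+\sqrt{2/N}\big)\le\Delta.
\]
So Assumption~\ref{a1}(a) holds. Because $\E_a\nabla\delta_a=0$,
\[
\nabla P=\frac{\theta_1\beta}\lambda\Big(\E_a[\Psi'(\beta\bar f_a)]\,\nabla F+\E_a\big[(\Psi'(\beta\bar f_a)-\Psi'(\beta F))\nabla\delta_a\big]\Big).
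\]
Wherever $\|\nabla F(\w/\lambda)\|\ge1/(10\sqrt N)$, we obtain
\begin{equation}\label{eq:big}
\|\nabla P(\w)\|\ge\frac\beta{2\lambda\sqrt N}\Big(\frac1{250}-2\sqrt2\,\beta C_1\Big)\ge\frac\beta{1000\lambda\sqrt N}.
\end{equation}

Below we choose the parameters so that the instances belong to the class and the right side of~\eqref{eq:big} equals $2\epsilon$. This implies $\Q\ge Q/8$. To see why, take an algorithm whose expected cost is at most $Q/8$ on every instance, and stop it before it exceeds $Q$ queries. By Markov's inequality, stopping changes its output with probability at most $1/8$. Apply Lemma~\ref{l4} to the stopped algorithm. On the resulting instance, the original algorithm has $\E\|\nabla P(\hat\w)\|^2\ge\frac38(2\epsilon)^2>\epsilon^2$.

\medskip\noindent{\bf Step 3: settings (a) and (b).} Let $K=1$, $\varepsilon=\epsilon\sqrt{u/L}$ and $C_2=2000^2C_1$. Let $R_-=n_+n_-$ in (a) and $R_-=n_-$ in (b), so that $R_-\ge R/2$. Choose
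\[
N_*=\min\Big\{R_-,\Big\lfloor\frac{\beta_0}{C_2\varepsilon^2}\Big\rfloor\Big\},\qquad n_2=\min\{n_-,N_*\},\qquad n_1=\lfloor N_*/n_2\rfloor.
\]
Then $N=n_1n_2\in[N_*/2,N_*]$, $n_1\le n_+$, and $n_1=1$ in (b). Set $\beta=C_2\varepsilon^2N\le\beta_0$ and $\lambda^2=C_1\beta u/L$. By (iii) the losses are $L$-smooth, and the right side of~\eqref{eq:big} equals $2\epsilon$. Moreover,
\[
\frac{\Delta\sqrt N}{8\beta}=\frac\Delta{8C_2\varepsilon^2\sqrt N}\ge\frac\Delta{8\sqrt{C_2\beta_0}\,\varepsilon}.
\]
For small $c$, the condition $\varepsilon\le c\Delta$ thus ensures $N_*\ge1$ and $H\ge1$. We conclude that
\[
Q=\Omega(HN)=\Omega(\Delta\sqrt N\,\varepsilon^{-2})=\Omega\big(\Delta\min\{\sqrt R\,\varepsilon^{-2},\varepsilon^{-3}\}\big).
\]

\noindent{\bf Step 4: setting (c).} Now let $\varepsilon=\epsilon/\sqrt\Lambda$.

Suppose first that $n\le\varepsilon^{-2}$, so that $\mathcal M\le2\Delta\sqrt n\,\varepsilon^{-2}$. Use the instance for (b) with $L=u\Lambda/6$. Its losses are at least $u/2$. By~\eqref{eq:self}, $\|\nabla\ln\ell\|^2\le2L/\ell\le\Lambda$ and $\|\nabla^2\ln\ell\|\le3L/\ell\le\Lambda$. So Assumption~\ref{a2} holds, and Step 3 gives $\Q=\Omega(\mathcal M)$.

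Suppose next that $n>\varepsilon^{-2}$, so that $\mathcal M\le\frac{2\Delta}\varepsilon\min\{n,\frac1{\pi\varepsilon^2}\}$. Take $n_1=1$ and $K=\lfloor n_-/n_+\rfloor$. Then $\frac1{4\pi}\le K\le\frac1\pi$ and $q=O(\ln(1/\pi))$. The function $1+\beta B$ takes values in $[\frac12,\frac32]$ and has Hessian $O(q^2)$. By~\eqref{eq:self}, its gradient is $O(q)$. Also
\[
1+\beta f_{jk}\ge\tfrac12+\beta g_{jk}\ge\max\{\tfrac12,\ \beta(1+g_{jk})\}.
\]
With (ii), this gives $\|\nabla\ell\|=O(q/\lambda)\,\ell$ and $\|\nabla^2\ell\|=O(q^2/\lambda^2)\,\ell$. Hence Assumption~\ref{a2} holds for $\lambda=C_3q/\sqrt\Lambda$, with $C_3$ an absolute constant. Put $C_4=2000C_3$ and
\[
N=\min\Big\{n_+,\Big\lfloor\Big(\frac{\beta_0}{C_4q\varepsilon}\Big)^2\Big\rfloor\Big\},\qquad\beta=C_4q\varepsilon\sqrt N.
\]
Then $n_2=NK\le n_-$, $\beta\le\beta_0$, and the right side of~\eqref{eq:big} equals $2\epsilon$. Also $H=\lfloor\Delta/(8C_4q\varepsilon)\rfloor$. For small $c$, the condition on $\epsilon$ ensures $N,H\ge1$. Finally,
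\[
Q=\Omega\Big(\frac\Delta{q^3\varepsilon}\min\Big\{n,\frac1{\pi q^2\varepsilon^2}\Big\}\Big)=\Omega(\mathcal M/q^5),
\]
which completes the proof.\qed

\medskip\noindent{\bf Remark:} In setting (c), the nonzero scores are $h_j=s-\ln(1-e^s)$ with $s=\ln\ell_{ij}\le-\ln2$. On this range, the first two derivatives with respect to $s$ lie in $[0,2]$. So the scores are $2\sqrt\Lambda$-Lipschitz and $4\Lambda$-smooth, and the lower bound also holds when the class is defined by these conditions on the scores.

\subsection{Proof of Corollary~\ref{cor}}
In the accuracy ranges of Theorem~\ref{t3}, the term $R$ in Theorem~\ref{t2} is dominated by the middle term. Likewise, in the uses of Theorem~\ref{t1} below, $\sigma^2/\epsilon^2$ is dominated by $S\sigma\Delta/\epsilon^3$.

(a) Use Version A with $\bar u=u_0$. If $\epsilon^2\le L/(u_0R)$, the last term of Theorem~\ref{t2} dominates, and it matches the smaller term in Theorem~\ref{t3}. Otherwise Theorem~\ref{t1} gives $O\big(\frac M{u_0}(L/u_0)^{3/2}\Delta\epsilon^{-3}\big)$, which is $O(M/u_0)$ times the lower bound.

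(b) Use Version A with the values of $u_0$ and $\bar u$ for score losses in Lemma~\ref{l1}(b). If $\epsilon\le\sqrt{L/C}/n_+$, the middle term of Theorem~\ref{t2} is at most $\sqrt n\,L\Delta/(\pi C\epsilon^2)$. In the same range, the first term attains the minimum in Theorem~\ref{t3}.

(c) Here Assumption~\ref{a1}(b) holds with $C=1/2$, $M=1$ and $L=2\Lambda$. Use Version B with $M/\bar u=2(1+\ln n_+)/\pi$, and take the better of Theorems~\ref{t1} and~\ref{t2}.\qed

\subsection{Proof of Lemma~\ref{l4}}\label{sec:hard}
{\bf Step 1: the links.} Write $\x=(\x_1,\dots,\x_H)$ with $\x_t\in\R^{d_0}$. The dimension $d_0$ will be taken large in terms of $N,K,H$. For $t\in[H]$, $j\in[N]$ and $l\in[d_0]$, draw $\zeta_{tjl}$ uniformly from the complex unit circle and $k_{tj}$ uniformly from $[K]$, all independently. The variables with first index $t$ form \emph{link} $t$, and we call $j$ a \emph{row}. Let $\Pi$ be the projection of $\mathbb C$ onto the unit disk. Put
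\[
e_{tl}=\exp(-\mathrm i\sqrt{d_0}\,x_{tl}),\qquad W_{tl}=\frac1{\sqrt N}\sum_j\zeta_{tjl},
\]
and define the following functions of $\x_t$:
\[
\xi_{tj}=\frac1{d_0}\sum_l\operatorname{Re}(\zeta_{tjl}e_{tl}),\qquad
\mu_t=\frac1{\sqrt N}\sum_j\xi_{tj},\qquad
z_t=\frac1{d_0}\sum_l\big(\operatorname{Im}(\Pi(W_{tl})e_{tl})\big)^2.
\]
Their Hessians are diagonal. Direct differentiation shows that $|\xi_{tj}|$, $\|\nabla\xi_{tj}\|$, $\|\nabla^2\xi_{tj}\|$ and $\|\nabla z_t\|$ are at most $1$, that $\|\nabla^2z_t\|\le2$, and that
\begin{equation}\label{eq:z}
\|\nabla\mu_t\|^2=\frac1{d_0}\sum_l\big(\operatorname{Im}(W_{tl}e_{tl})\big)^2\ge z_t.
\end{equation}
Let $\mathcal E$ be the event that
\[
\frac1{d_0}\sum_l\Big|\sum_jy_j\zeta_{tjl}\Big|^2\le2\|\mathbf y\|^2\qquad\text{for all }t\in[H],\ \mathbf y\in\R^N.
\]
The matrix of each of these quadratic forms converges in probability to the identity. So $\Pr(\mathcal E)\to1$ as $d_0\to\infty$. On $\mathcal E$, Cauchy--Schwarz gives $|\sum_jy_j\xi_{tj}|\le\sqrt2\|\mathbf y\|$. Together with~\eqref{eq:z}, this shows that at every point
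\begin{equation}\label{eq:bessel}
\sum_j\xi_{tj}^2\le2,\qquad|\mu_t|\le\sqrt2,\qquad\|\nabla\mu_t\|\le\sqrt2.
\end{equation}

\noindent{\bf Step 2: the chain.} Fix a $C^\infty$ function $\Gamma:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let
\[
\delta=\frac1{1200\,q\|\Gamma'\|_\infty}\le10^{-3},\qquad\chi(s)=s\,\Gamma(s^2/\delta^2).
\]
Then $\chi(s)=s$ for $|s|\le\delta$, $|\chi|\le\sqrt2\delta$, $|\chi'|=O(1)$ and $|\chi''|=O(q)$. Define the gates $\omega_0=1$ and
\[
\omega_t=\Gamma(40z_t),\qquad\omega_t^+=\Gamma(20z_t),\qquad\Sigma_t=\sum_{s\ge t}\omega_s^+,\qquad a_t=\omega_{t-1}\Gamma(4\Sigma_t).
\]
The hard functions are
\begin{align*}
F&=\frac1{\sqrt N}\sum_{t=1}^H\big[\mu_t-(1-\omega_{t-1}^q)\chi(\mu_t)\big],\\
B&=F-\sum_{t=1}^Ha_t^q\Big(\frac{\mu_t}{\sqrt N}+2\Big),\qquad
g_{jk}=K\sum_{t=1}^H\mathbf 1[k=k_{tj}]\,a_t^q\,(\xi_{tj}+2).
\end{align*}
Since $\frac1N\sum_j\xi_{tj}=\mu_t/\sqrt N$, the mean of the functions $f_{jk}=B+g_{jk}$ is $F$.

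\medskip\noindent{\bf Step 3: properties (i)--(iii) hold on $\mathcal E$.} The function $\Sigma_t$ is nonnegative, and its Hessian is diagonal with norm $O(1)$. By~\eqref{eq:self}, $\|\nabla\Sigma_t\|=O(1)$ wherever $\Sigma_t\le1/2$. Elsewhere $\Gamma(4\Sigma_t)$ vanishes. So $a_t$ has gradient and Hessian $O(1)$.

The supports of $a_1,\dots,a_H$ are pairwise disjoint. Indeed, let $s<t$. On the support of $a_t$ we have $z_{t-1}\le1/20$, so $\Sigma_s\ge\omega^+_{t-1}=1$. On the support of $a_s$ we have $\Sigma_s\le1/2$. Hence, near any point, at most one $a_t$ is nonzero.

By~\eqref{eq:bessel}, $|F|\le H\sqrt2(1+\delta)/\sqrt N\le2H/\sqrt N$. Each square bracket in $F$ has Hessian $O(\sqrt N+q+q^2\delta)$, and it depends only on $\x_{t-1}$ and $\x_t$. Summing over even and odd $t$ separately gives $\|\nabla^2F\|=O(q)$. The function $\mu_t/\sqrt N$ and its first two derivatives have norm at most $1$. With the disjoint supports, this proves (i).

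For (ii), note that $1\le\xi_{tj}+2\le3$, $\|\nabla(a_t^q)\|=O(q)\,a_t^{q-2}$ and $\|\nabla^2(a_t^q)\|=O(q^2)\,a_t^{q-2}$. It remains to use
\[
Ka^{q-2}\le e^2Ka^q+1\qquad(0\le a\le1).
\]
This holds for $a\ge1/e$ by the first term on the right, and for $a<1/e$ because $q-2\ge\ln K$.

If $K=1$, then $q=2$ and $f_{j1}-F=\sum_ta_t^2\big(\xi_{tj}-\frac1N\sum_{j'}\xi_{tj'}\big)$. Property (iii) follows from the disjoint supports, the derivative bounds above and~\eqref{eq:bessel}.

\medskip\noindent{\bf Step 4: closed links.} Say that link $t$ is \emph{closed} at $\x$ if $z_t>1/10$ and $|\mu_t|<\delta$. This condition defines an open set of points.

Suppose that link $H$ is closed at $\x$. Let $t$ be the first index with $z_t>1/40$. Then $\omega_{t-1}=1$, so
\[
\sqrt N\,\nabla_{\x_t}F=\nabla\mu_t+\chi(\mu_{t+1})\nabla(\omega_t^q),
\]
where the last term is absent if $t=H$. By~\eqref{eq:z},
\begin{equation}\label{eq:gradF}
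\sqrt N\,\|\nabla F(\x)\|\ge\frac1{\sqrt{40}}-\sqrt2\,\delta\cdot40q\|\Gamma'\|_\infty\ge\frac1{10}.
\end{equation}

Let $f_{jk}^{(t)}$ be obtained from the formula for $f_{jk}$ by substituting $\omega_s=\omega_s^+=0$ and $\chi(\mu_s)=\mu_s$ for all $s\ge t$. If links $t,\dots,H$ are closed at $\x$, then $f_{jk}=f^{(t)}_{jk}$ near $\x$.

After this substitution, all summands with index $s>t$ vanish. The $t$-th summand of $F$ becomes $\omega_{t-1}^q\mu_t/\sqrt N$, and $a_t$ becomes $\omega_{t-1}$. Therefore $\mu_t$ cancels in $B$. It follows that $f^{(t)}_{jk}$ is determined by links $1,\dots,t-1$, by the indicator $\mathbf 1[k=k_{tj}]$ and, only when this indicator is $1$, by the vector $(\zeta_{tjl})_l$.

\medskip\noindent{\bf Step 5: an idealized run.} Let $N_0=\lceil\delta^2N/8\rceil$ and $Q=\delta^2HNK/128$. This choice of $Q$ fixes $c_1$. Run the algorithm in stages $t=1,2,\dots$, answering the queries of stage $t$ with $f^{(t)}_{jk}$. A query $(j,k)$ is a \emph{hit} if $k=k_{tj}$ and row $j$ has not yet been hit in this stage. A stage ends immediately after its $N_0$-th hit. We abort the run if stage $H$ ends.

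At any time, let the \emph{revealed information} consist of the algorithm's random seed, the links of all completed stages, the indicators $\mathbf 1[k=k_{tj}]$ for the queries made in the current stage, and the vectors $(\zeta_{tjl})_l$ of the rows hit in it. By Step 4, this information determines all answers so far, and hence the next query or the output. Each decision to reveal a variable depends only on information already revealed. So, given this information, the unrevealed $\zeta$'s remain independent and uniform. For a row not yet hit, $k_{tj}$ is uniform over the untried values.

Call a query \emph{early} if fewer than $K/2$ earlier queries of the same stage went to its row. An early query is a hit with conditional probability at most $2/K$. Every other hit is preceded by at least $K/2$ queries to its own row in its own stage, so there are at most $2Q/K$ such hits. The expected number of hits is thus at most $4Q/K\le HN_0/4$. By Markov's inequality, the run is aborted with probability at most $1/4$.

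\medskip\noindent{\bf Step 6: the remaining links stay closed.} Consider a query point or output $\x$ chosen in stage $t$, and a link $s\ge t$. Condition on the revealed information. Let $\mathcal J$ be the set of revealed rows of link $s$, so that $|\mathcal J|\le N_0-1<\delta^2N/8$. Split $W_{sl}=U_l+V_l$, where $U_l$ collects the rows in $\mathcal J$. Let $\mu^V$ and $z^V$ be the values of $\mu_s$ and $z_s$ at $\x$ with $V_l$ in place of $W_{sl}$.

The $V_l$ are independent and rotation invariant. They satisfy $v:=\E|V_l|^2\in[\frac12,1]$ and $\E|V_l|^4\le2v^2$. Hence $\E\mu^V=0$. Using $\min(1,y)\ge y-y^2/4$,
\[
\E z^V=\tfrac12\,\E\min(1,|V_1|^2)\ge\tfrac12\big(v-v^2/2\big)\ge\tfrac3{16}.
\]
Both $\mu^V$ and $z^V$ are averages of $d_0$ independent terms of variance at most $1$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
|\mu^V|<\delta/2\quad\text{and}\quad z^V\ge0.16
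\end{equation}
except with probability $O(1/(\delta^2d_0))$.

On $\mathcal E$ we have $\frac1{d_0}\sum_l|U_l|^2\le2|\mathcal J|/N\le\delta^2/4$. Since $\Pi$ is $1$-Lipschitz, this gives $|\mu_s-\mu^V|\le\delta/2$ and $|\sqrt{z_s}-\sqrt{z^V}|\le\delta/2$. So $\mathcal E$ and~\eqref{eq:cheb} together imply that link $s$ is closed at $\x$.

\medskip\noindent{\bf Step 7: conclusion.} Take a union bound over the at most $Q+1$ points and the $H$ links. For large $d_0$, the following all hold with probability at least $1/2$: the event $\mathcal E$ occurs, the run is not aborted, and at every point chosen in a stage $t$ the links $t,\dots,H$ are closed.

On this event, Step 4 shows that the idealized answers are the true answers. The real run therefore has the same output, and that output satisfies~\eqref{eq:gradF}. By averaging, some realization of the links in $\mathcal E$ has property (iv), with the probability taken over the algorithm's seed alone. By Step 3, it also has properties (i)--(iii).\qed

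\end{document}
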